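# EXACT MAXIMIN POWER OF MARGINAL COORDINATE TESTS FOR A SYMMETRIC SINGLE INDEX IN PROPORTIONAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how far the directional regression coordinate test of Yu and Dong (2016) can be improved when $p/n\to\gamma\in(0,1)$. The regression has one index, which has mean zero in every slice. The predictors are normal apart from the index, and their covariance is unknown and unrestricted. Let $V$ be the variance across slices of the conditional variance of the index, and let $\kappa=V(1-\gamma)/\gamma$. The directional regression statistic sees the predictors only through one vector of residuals, and needs a standardized coefficient of order $n^{-1/4}$. If $\kappa<1$, no test has a better maximin rate, and the largest possible gain in squared noncentrality over the best residual test is exactly $1/(1-\kappa)$. If $\kappa>1$, the optimal rate is $n^{-1/2}$. In both cases we find the limit of the maximin power over all tests. The tests that attain it use the slice variances, while the rates can be attained without them.

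*Key words and phrases:* Directional regression, least favorable prior, marginal coordinate test, maximin power, phase transition.

## 1. Introduction

Marginal coordinate tests ask whether a predictor contributes to a regression whose link is left unspecified. Let $\mathbf X=(X_1,\ldots,X_p)^{\mathrm T}$ be the predictor and $Y$ the response. Label the predictor of interest $X_p$, and write $\mathbf X_{-p}$ for the rest. The hypothesis of Cook (2004) is

$$H_0:\ Y\perp\!\!\!\perp X_p\mid \mathbf X_{-p}.\tag{1.1}$$

Cook's test is built on sliced inverse regression (SIR), which misses symmetric links. Shao, Cook, and Weisberg (2007) used sliced average variance estimation (SAVE) instead. Yu and Dong (2016) combined first and second slice moments through directional regression (Li and Wang (2007)). They obtained the null distribution for fixed $p$ and suggested looking at other combinations.

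These three statistics share a feature: they involve the predictors only through the least squares residuals of $X_p$ on $\mathbf X_{-p}$. We ask what this costs in the symmetric case, which is the case that second moments were brought in to handle.

We give an exact answer for a single index, with the remaining directions normal and $p/n\to\gamma\in(0,1)$. First, no recombination of the statistics can help in rate, since every residual test needs a coefficient of order $n^{-1/4}$ in the maximin sense. Second, what other tests can do depends on a number $\kappa$ defined in (2.3). For $\kappa<1$ the rate $n^{-1/4}$ cannot be improved, and for $\kappa>1$ it improves to $n^{-1/2}$. We obtain the sharp constants on both sides. The lower bounds apply to all tests, with no invariance requirement.

Minimax theory for sufficient dimension reduction has mostly concerned estimation by first moments; see, for example, Lin et al. (2021). The likelihood ratio tests of Cook and Forzani (2009) and the trace tests of Yu, Dong, and Zhu (2016) use more than the residuals, but their null distributions were not derived for a conditioning set proportional to $n$. Wang and Janson (2022) computed the power of particular coordinate tests in proportional dimensions for linear models.

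The threshold $\kappa=1$ and weights of the form $1/\mathrm{Var}(\text{index}\mid Y)$ are familiar from spectral *estimation* of an index, and we do not claim them. See Mondelli and Montanari (2019) and Luo, Alghamdi, and Lu (2019) for isotropic designs, Dudeja et al. (2020) and Maillard et al. (2020) for orthogonal designs, and Zhang et al. (2025) for correlated designs. With two slices, our least favorable model is the two-sample spiked model, for which Johnstone and Onatski (2020) studied detection of the spike. Tests about eigenvectors were given by Bao et al. (2022) above the spectral threshold, and by Paindaveine, Remy, and Verdebout (2020) for fixed $p$. We know of no earlier determination of the optimal power for (1.1) on either side of the threshold.

Section 2 sets up the model and treats the existing tests. Section 3 gives the maximin power, and Section 4 the tests that attain it. A numerical illustration and a discussion are in Sections 5 and 6. Proofs are in the Appendix.

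## 2. The Model and the Existing Tests

We observe $n$ independent copies of $(\mathbf X,Y)$, with $p/n\to\gamma\in(0,1)$, and we put $\omega=1-\gamma$. Fix slices $J_1,\ldots,J_H$ and their probabilities $p_h=\Pr(Y\in J_h)>0$. The model is

$$\mathbf X=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\{\boldsymbol\eta\,\xi+(\mathbf I-\boldsymbol\eta\boldsymbol\eta^{\mathrm T})\boldsymbol\epsilon\}.\tag{2.1}$$

Here $E\xi=0$, $E\xi^2=1$, and $\boldsymbol\epsilon\sim N(\mathbf 0,\mathbf I_p)$ is independent of $(\xi,Y)$. The mean $\boldsymbol\mu$, the positive definite covariance $\boldsymbol\Sigma$, and the unit vector $\boldsymbol\eta$ are unknown.

The index is $\xi=\boldsymbol\beta^{\mathrm T}(\mathbf X-\boldsymbol\mu)$, with $\boldsymbol\beta=\boldsymbol\Sigma^{-1/2}\boldsymbol\eta$. Every single-index regression with normal predictors has the form (2.1). The linearity and constant variance conditions (C1) and (C2) of Yu and Dong (2016) hold throughout the model.

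We measure the contribution of $X_p$ by the standardized coefficient

$$\delta=|\beta_p|\big/\{(\boldsymbol\Sigma^{-1})_{pp}\}^{1/2}\in[0,1].$$

This is the absolute correlation between $\xi$ and the population residual of $X_p$ on $\mathbf X_{-p}$. Let $\mathcal N$ be the set of all laws (2.1) with $\delta=0$. They satisfy (1.1).

For the alternatives, fix positive $v_1,\ldots,v_H$, not all equal, with $\sum_hp_hv_h=1$. Let $v$ be a random variable that equals $v_h$ with probability $p_h$, and fix $C_0\ge3Ev^2$. We require

$$E(\xi\mid Y\in J_h)=0,\qquad E(\xi^2\mid Y\in J_h)=v_h,\qquad E\xi^4\le C_0.\tag{2.2}$$

Then directional regression recovers the index and SIR does not. Normal predictors with an even link satisfy the first and third conditions. Let $\mathcal P(\rho)$ be the set of laws satisfying (2.1), (2.2), and $\delta\ge\rho$. Put

$$V=\mathrm{Var}(v),\qquad \kappa=\omega V/\gamma.\tag{2.3}$$

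For fixed $\alpha\in(0,1)$, the maximin power is

$$\mathcal B_n(\rho)=\sup\Big\{\inf_{\mathcal P(\rho)}E\phi:\ 0\le\phi\le1,\ \sup_{\mathcal N}E\phi\le\alpha\Big\}.$$

Let $\mathcal C\subset\mathbb R^n$ be the space of vectors whose entries sum to zero. Let $x\in\mathcal C$ be the centered data column of $X_p$, and $S\subset\mathcal C$ the span of the other centered columns. Let $P$ project $\mathcal C$ onto the orthogonal complement of $S$. Write $r=Px/\|Px\|$ and $\hat\sigma^2=\|Px\|^2/n$.

We call $\phi$ a *residual test* if it depends only on $Px$ and the responses. Define $\mathcal B_n^{\mathrm{res}}(\rho)$ by restricting the supremum to such tests.

The SIR, SAVE, and directional regression statistics are functions of the slice moments of

$$\mathbf e_p^{\mathrm T}\hat{\boldsymbol\Sigma}^{-1}(\mathbf X_j-\hat{\boldsymbol\mu})=\sqrt n\,r_j/\hat\sigma .$$

Let $n_h$ be the size of slice $h$, and put

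$$\Delta_h=\frac{n\sum_{Y_j\in J_h}r_j^2-n_h}{\sqrt{2n_h}},\qquad Q_1=\sum_h\frac n{n_h}\Big(\sum_{Y_j\in J_h}r_j\Big)^2,\qquad Q_2=\sum_h\Delta_h^2.$$

Substitution shows that the statistic of Yu and Dong (2016) is $T_p^{\mathrm{DR}}=4Q_2/\hat\sigma^4+4Q_1/\hat\sigma^2$.

**Proposition 1.** *Along any sequence in $\mathcal N$, $Q_1=O_P(1)$ and $Q_2\xrightarrow{D}\chi^2(H-1)$. Suppose instead that (2.1) and (2.2) hold and $\sqrt n\,\delta^2\to t$. If $t<\infty$, then $Q_1$ and $Q_2$ converge to independent $\chi^2(H-1)$ variables with noncentralities $0$ and $t^2\omega^2V/2$. If $t=\infty$, then $Q_2\to\infty$ in probability.*

So $T_p^{\mathrm{DR}}$ starts to respond at $\delta\asymp n^{-1/4}$. No other use of the residuals changes this rate. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.** *For any $\kappa$, if $\sqrt n\,\rho_n^2\to t\in[0,\infty]$, then*

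$$\mathcal B_n^{\mathrm{res}}(\rho_n)\to\Phi\big(t\omega\sqrt{V/2}-z_\alpha\big).$$

## 3. The Maximin Power

When $\kappa>1$, let $\zeta$ be the unique positive solution of

$$(\omega+\zeta)\,E\frac{v}{1+\zeta v}=\omega.\tag{3.1}$$

Existence and uniqueness are shown in the proof of Lemma A.1.

**Theorem 2.** (a) *If $\kappa<1$ and $\sqrt n\,\rho_n^2\to t\in[0,\infty]$, then*

$$\mathcal B_n(\rho_n)\to\Phi\left(t\omega\sqrt{\frac{V}{2(1-\kappa)}}-z_\alpha\right).$$

(b) *If $\kappa>1$ and $n\rho_n^2\to t\in[0,\infty]$, then*

$$\mathcal B_n(\rho_n)\to\Phi\big(\sqrt{t\gamma\zeta}-z_{\alpha/2}\big)+\Phi\big(-\sqrt{t\gamma\zeta}-z_{\alpha/2}\big).$$

The dividing line is $n/p=1+1/V$. Below it, the smallest detectable coefficient can be reduced from that of the best residual test by the factor $(1-\kappa)^{1/4}$, and no further. Above it, residual tests lose a factor of order $n^{1/4}$. The constant in (a) diverges at the threshold.

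The main obstacle to the lower bound is the unknown covariance. It is natural to keep only the span $S$ of the other predictors. The general linear group is not amenable, however, so the Hunt–Stein theorem does not justify that reduction. Following Giri and Kiefer (1964), we reduce by the triangular group, which leaves an ordered orthonormal basis of $S$.

We then construct a prior under which the basis carries only $O(\log n)$ more information about the index than $S$ does. The index reaches $X_p$ through a noisy channel that shrinks relative entropy by a factor $O(\delta^2)$. The extra information is therefore useless for testing.

## 4. Tests That Attain the Bound

Let $h(j)$ be the slice containing $Y_j$. Let $D$ be the compression of $\mathrm{diag}(v_{h(1)},\ldots,v_{h(n)})$ to $\mathcal C$. Equivalently,

$$u^{\mathrm T}D^{-1}u=\min_{a\in\mathbb R}\sum_j(u_j-a)^2/v_{h(j)},\qquad u\in\mathcal C.$$

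Put $A=D^{-1}-\omega I$. Let $\psi$ minimize $u^{\mathrm T}D^{-1}u$ over unit vectors $u\in S$, and define

$$T^{\mathrm Q}=\min_{u\in S}(r+u)^{\mathrm T}A(r+u),\qquad T^{\mathrm L}=\frac{|r^{\mathrm T}D^{-1}\psi|}{\|PD^{-1}\psi\|}.$$

The first is a ratio of weighted to ordinary residual sums of squares, in which the weight operator $A$ may have negative eigenvalues. The second is equivalent to the absolute $t$-statistic for adding $D^{-1}\psi$ to the linear regression of $X_p$ on $\mathbf X_{-p}$.

Under $\mathcal N$, given the responses and the other predictors, $r$ is uniform on the unit sphere of the range of $P$. We reject for small $T^{\mathrm Q}$, or for large $T^{\mathrm L}$, using quantiles of this conditional law. The first test does not reject if $A$ fails to be positive definite on $S$, and the second does not reject if $PD^{-1}\psi=0$.

Both tests have level $\alpha$ at every $n$, whether or not the $v_h$ are correct. They keep this level whenever $X_p$ is an affine function of $\mathbf X_{-p}$ plus a normal error independent of $(\mathbf X_{-p},Y)$.

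**Theorem 3.** *Consider any sequence of laws satisfying (2.1) and (2.2).*

(a) *If $\kappa<1$ and $\sqrt n\,\delta^2\to t<\infty$, the power of the $T^{\mathrm Q}$ test tends to the limit in Theorem 2(a).*

(b) *If $\kappa>1$, $\delta\to0$, and $n\delta^2\to t\in[0,\infty]$, the power of the $T^{\mathrm L}$ test tends to the limit in Theorem 2(b).*

The optimal rates do not require the $v_h$. Take a dense sequence of candidate vectors in $(0,\infty)^H$, and run the $T^{\mathrm L}$ test with the $l$th candidate at level $2^{-l-1}\alpha$. Reject if any of these tests rejects, or if $Q_2$ exceeds the upper $\alpha/3$ point of $\chi^2(H-1)$.

**Corollary 1.** *This test has level $\alpha$ on $\mathcal N$ for all large $n$. For each fixed $(v_1,\ldots,v_H)$, its minimum power on $\mathcal P(\rho_n)$ tends to one if $n^{1/4}\rho_n\to\infty$, or if $\kappa>1$ and $n^{1/2}\rho_n\to\infty$.*

## 5. Numerical Illustration

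The figures here are evaluations of the limits above. Take normal predictors, $Y=\xi^2$, and five equally likely slices. Then

$$(v_1,\ldots,v_5)\approx(0.02,\,0.16,\,0.47,\,1.11,\,3.25),\qquad V\approx1.405,$$

and the threshold is $n/p\approx1.71$.

At $n/p=1.5$ we have $\kappa\approx0.70$. With $\alpha=0.05$, a coefficient that gives the maximin residual test power $0.50$ gives the $T^{\mathrm Q}$ test power $0.91$. At $n/p=2$ and $\delta=n^{-1/3}$, the $T^{\mathrm L}$ test has limiting power one, while $(Q_1,Q_2)$ has the same limit as when $\delta=0$.

With two slices, (3.1) has the explicit solution $\gamma\zeta=(\omega V-\gamma)/(v_1v_2)$.

## 6. Discussion

In the model studied here, the rate of the directional regression statistic is optimal below the threshold and can be squared above it. Reweighting its SIR and SAVE components cannot achieve the faster rate, because the gain comes from the other predictors.

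The results have three limits. They do not give the optimal rate at $\kappa=1$ or cover more than one index. The lower bounds are maximin statements whose least favorable index is normal within slices, so higher moments may give more power at a particular law, including one with normal predictors. Finally, $\boldsymbol\Sigma$ and $\boldsymbol\beta$ are unrestricted, and sparsity or knowledge of $\boldsymbol\Sigma$ would change the problem.

## Appendix: Proofs

We write $c,C$ for positive constants and KL for relative entropy. Bounds on random operators hold with probability tending to one. Put $m=n-p$ and $\bar\delta=(1-\delta^2)^{1/2}$. When $\kappa<1$, put $\zeta=0$ and $\mathcal I=\omega^2V/(1-\kappa)$. In both regimes, put $\omega_*=\omega+\zeta$.

In standardized coordinates, $\mathbf X_{-p}$ spans the directions orthogonal to $\boldsymbol\Sigma^{-1/2}\mathbf e_p$, and this vector has cosine $\pm\delta$ with $\boldsymbol\eta$. After multiplying $x$ by a nonzero constant and adding an element of $S$, we may therefore write

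$$x=\delta z+\bar\delta g,\qquad S=S_0+\mathrm{span}(w),\qquad w=\bar\delta z-\delta g.\tag{A.1}$$

Here $z$ is the centered vector of index values, $g$ is standard normal in $\mathcal C$, and $S_0$ is a uniformly distributed subspace of dimension $p-2$. The objects $g$ and $S_0$ are independent of each other and of the index values and responses. This change does not affect $\Delta_h$, $Q_1$, $T^{\mathrm Q}$, or $T^{\mathrm L}$.

Let $B$ have bounded norm and depend only on $S_0$ and the slice labels. Under (2.2), Chebyshev's inequality gives

$$z^{\mathrm T}Bz=\mathrm{tr}\,BD+O_P(\sqrt n),\quad g^{\mathrm T}Bg=\mathrm{tr}\,B+O_P(\sqrt n),\quad g^{\mathrm T}Bz=O_P(\sqrt n).\tag{A.2}$$

Let $P_0$ project $\mathcal C$ onto the orthogonal complement of $S_0$. Since $S_0$ is uniform, $\|P_0z\|^2=m+O_P(\sqrt n)$. Since $(x,w)$ is an orthogonal transformation of $(z,g)$,

$$\bar\delta Px=Pg,\qquad r^{\mathrm T}z=\delta\|Px\|,\qquad \|Px\|^2=\frac{\|P_0z\|^2\|P_0g\|^2-(z^{\mathrm T}P_0g)^2}{\|\bar\delta P_0z-\delta P_0g\|^2}=m+O_P(\sqrt n).\tag{A.3}$$

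We also use a standard fact, proved by diagonalizing $B_n$.

(G) If $\|B_n\|\to0$ and $\mathrm{tr}\,B_n^2/2\to\theta^2$, the log likelihood ratio of $N(0,I+B_n)$ to $N(0,I)$ converges under the latter to $N(-\theta^2/2,\theta^2)$. Hence the best level $\alpha$ power tends to $\Phi(\theta-z_\alpha)$. Changing $B_n$ by $o(1)$ in Frobenius norm changes the law by $o(1)$ in total variation.

**Lemma A.1.** *Let $\kappa\ne1$. Then $u^{\mathrm T}Au\ge c\|u\|^2$ for all $u\in S_0$. Let $G$ be the inverse of the compression of $A$ to $S_0$, extended by zero, and put $L=I-GA$ and $M=AL$. Write $\langle B\rangle$ for the limit in probability of $n^{-1}\mathrm{tr}\,B$. Then $\langle M\rangle=\gamma\omega_*$, and*

(a) *if $\kappa<1$, $\ \langle G\rangle=1$, $\ \langle MD\rangle=\omega\gamma(1-\kappa)$, $\ \langle M^2\rangle=\omega\gamma^2+\mathcal I$;*

(b) *if $\kappa>1$, $\ \langle MD\rangle=0$, $\ \langle LD\rangle=1$, $\ \langle L^{\mathrm T}LD\rangle=\omega_*/\zeta$, $\ \langle M^2D\rangle=\gamma\omega_*^2/\zeta$.*

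**Proof of Lemma A.1.** Condition on the slice labels. The eigenvalues of $D$ lie between $\min v_h$ and $\max v_h$, and by interlacing their empirical law tends to that of $v$. Work in an eigenbasis, so that $A=\mathrm{diag}(a_j)$.

Put $a=1/v-\omega$ and $f(y)=E\{y/(a+y)\}$ for $y>\max(0,-\min a)$. Then

$$f(\omega)=\omega,\qquad f'(y)=E\frac a{(a+y)^2},\qquad f'(\omega)=\gamma(1-\kappa),\qquad f(\infty)=1.$$

As a function of $1/y$, $f$ is strictly convex. So $f(y)=\omega$ has at most two roots, and exactly one with $f'>0$. That root is $\omega$ if $\kappa<1$, and is the only root larger than $\omega$ if $\kappa>1$. This shows that (3.1) defines $\zeta$ and that the root is $\omega_*$. In either case $f(y_0)<\omega$ for some $y_0$.

We use the escape theorem of Gordon (1988). If a closed subset of the unit sphere has Gaussian width at most $(1-\varepsilon)\sqrt k$, a uniform subspace of codimension $k$ meets it with probability exponentially small in $k$.

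A unit vector with $u^{\mathrm T}Au\le c$ has $u^{\mathrm T}(A+y_0I)u\le y_0+c$. By the Cauchy–Schwarz inequality, the set of such vectors has squared width at most

$$(y_0+c)\,\mathrm{tr}(A+y_0I)^{-1}=n\{(1+c/y_0)f(y_0)+o(1)\}.$$

For small $c$ this is below a fixed fraction of the codimension $m+1$ of $S_0$, which proves the first claim. By a union bound, the claim holds simultaneously for the matrices obtained by setting any one $a_j$ to zero.

The traces follow from a leave-one-out argument of the kind in Silverstein and Bai (1995). Write $S_0$ as the column space of a matrix $\Gamma$ with independent $N(0,1/n)$ entries and rows $\Gamma_j^{\mathrm T}$. Its singular values lie in $[c,C]$. Put

$$R=(\Gamma^{\mathrm T}A\Gamma)^{-1},\qquad R_j=(\Gamma^{\mathrm T}A\Gamma-a_j\Gamma_j\Gamma_j^{\mathrm T})^{-1},\qquad \hat y=n/\mathrm{tr}\,R.$$

The spectra of $R$ and of all the $R_j$ lie in $[c,C]$. We have $G=\Gamma R\Gamma^{\mathrm T}$ and $R\Gamma_j=R_j\Gamma_j/(1+a_j\Gamma_j^{\mathrm T}R_j\Gamma_j)$.

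Now $R_j$ is independent of $\Gamma_j$, and $R-R_j$ has rank at most one. Concentration of normal quadratic forms gives $\Gamma_j^{\mathrm T}R_j\Gamma_j=1/\hat y+o_P(1)$ uniformly in $j$. Thus $1/G_{jj}=a_j+\hat y+o_P(1)$. Since $0<G_{jj}\le C$, the $a_j+\hat y$ are bounded away from zero.

For a bounded diagonal $F$, the same argument gives, uniformly in $j$,

$$(GFG)_{jj}=\frac{F_{jj}+e_F}{(a_j+\hat y)^2}+o_P(1),\qquad e_F=\frac{\hat y^2}{n}\mathrm{tr}(R\Gamma^{\mathrm T}F\Gamma R).$$

The identity $\mathrm{tr}\,AG=p-2$ yields $f(\hat y)=\omega+o_P(1)$. For $F=\varphi(D)$ with $\varphi$ continuous, the identity $\mathrm{tr}\,AGFG=\mathrm{tr}\,FG$ yields

$$e_Ff'(\hat y)=\hat y\,E\frac{\varphi(v)}{(a+\hat y)^2}+o_P(1),$$

where the expectation is over $v$ only. Take $F=I$, for which $0\le e_F\le C$. Then $f'(\hat y)\ge c$, so $\hat y\to\omega_*$.

Put $b=1/(a+\omega_*)$ and $d=E(ab^2)>0$. We have shown that $\langle\varphi(D)G\rangle=E(\varphi b)$ and, on expanding $L$, that

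$$\langle\varphi_1(D)L^{\mathrm T}\varphi_2(D)L\rangle=E\{\varphi_1\varphi_2(1-ab)^2\}+\frac{\omega_*}{d}E(\varphi_1a^2b^2)\,E(\varphi_2b^2).\tag{A.4}$$

Note that $1-ab=\omega_*b$, $E(ab)=\gamma$, $\omega_*Eb=\omega$, and $E(a^2b^2)=\gamma-\omega_*d$. In particular $\langle M\rangle=\gamma\omega_*$ and $\langle MD\rangle=\omega_*E(vab)$.

If $\kappa<1$, then $b=v$ and $d=\gamma(1-\kappa)$. Taking $(\varphi_1,\varphi_2)=(1,a^2)$ in (A.4) gives $\langle M^2\rangle=\omega\gamma(\gamma-\omega d)/d$, and (a) follows.

If $\kappa>1$, then $vb=(v-b)/\zeta$ and $E(av)=\gamma$. Hence

$$E(vab)=0,\qquad E(vab^2)=-d/\zeta,\qquad E(va^2b^2)=\omega_*d/\zeta.$$

The first of these gives $\langle MD\rangle=0$ and $\langle LD\rangle=1$. Taking $(\varphi_1,\varphi_2)=(v,1)$ and $(v,a^2)$ in (A.4) gives $1+\omega/\zeta$ and $\gamma\omega_*^2/\zeta$, which proves (b). ∎

**Lemma A.2.** *Assume (2.1), (2.2), and $\delta\to0$. Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of the compression of $D^{-1}$ to $S$.*

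(a) *If $\kappa<1$, then $\lambda_1\ge\omega+c$. The analogues of $G$ and $M$ for $S$ are*

$$G_S=G+\frac{Lww^{\mathrm T}L^{\mathrm T}}{w^{\mathrm T}Mw},\qquad M_S=M-\frac{Mww^{\mathrm T}M}{w^{\mathrm T}Mw},\tag{A.5}$$

*and the rank-one terms have bounded norm.*

(b) *If $\kappa>1$, then $\lambda_2\ge\omega+c$ and, in probability,*

$$\lambda_1\to\omega,\qquad (w^{\mathrm T}\psi)^2/n\to\zeta/\omega_*,\qquad \|PD^{-1}\psi\|^2\to\gamma\omega_*.$$

**Proof of Lemma A.2.** By (A.2), $w^{\mathrm T}Bw/n\to\langle BD\rangle$ for $B=M,L,L^{\mathrm T}L,M^2$. The space $S$ is spanned by $S_0$ and $Lw$, and $ALw=Mw$ is orthogonal to $S_0$.

In case (a), $(Lw)^{\mathrm T}A(Lw)=w^{\mathrm T}Mw\ge cn$ and $\|Lw\|^2\le Cn$. So $A$ is uniformly positive definite on each of two $A$-orthogonal summands of $S$. This gives the bound on $\lambda_1$ and (A.5).

In case (b), interlacing gives $\lambda_2\ge\omega+c$. Put $\psi_0=Lw/\|Lw\|$. The projection of $A\psi_0$ on $S$ has norm

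$$|w^{\mathrm T}Mw|\big/(\|Lw\|\,\|P_0w\|)=o_P(1).$$

Therefore $\lambda_1\to\omega$ and $\psi=\pm\psi_0+o_P(1)$. The remaining limits are those of $(w^{\mathrm T}Lw)^2/(n\|Lw\|^2)$ and $\|Mw\|^2/\|Lw\|^2$, which Lemma A.1 supplies. ∎

**Lemma A.3.** *Let $Y$ take one value in each slice. Given the responses, let $w\sim N(0,D_\delta)$ in $\mathcal C$, where $D_\delta=\bar\delta^2D+\delta^2I$. Let the centered data matrix of $\mathbf X_{-p}$ be $w\eta^{\mathrm T}+\Gamma(I-\eta\eta^{\mathrm T})$. Here $\eta$ is a unit vector in $\mathbb R^{p-1}$, and the columns of $\Gamma$ are independent standard normal vectors in $\mathcal C$. Let $U$ be the Gram–Schmidt basis of the columns of the data matrix, and $S$ their span.*

*There is a prior for $\eta$, independent of $w$ and the responses, under which the conditional law $\pi$ of $w$ given $U$ and the responses satisfies*

$$E\,\mathrm{KL}(\pi\,\|\,\pi_*)=O(\log n),\qquad \pi_*(du)\propto\|u\|^m\exp(-u^{\mathrm T}D_\delta^{-1}u/2)\,du\ \text{ on } S.$$

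**Proof of Lemma A.3.** Consider an ideal model in which $S$ is uniform among the $(p-1)$-dimensional subspaces containing $w$, and $U$ is a uniform orthonormal basis of $S$. In polar coordinates, Lebesgue measures on $\mathcal C$ and on $S$ have radial factors $\|u\|^{n-2}$ and $\|u\|^{p-2}$. So the ideal conditional law of $w$ is $\pi_*$. By the chain rule, it suffices to bound the relative entropy $\mathcal K$ of the actual joint law of the responses, $w$, and $U$ with respect to the ideal one.

In both models, the law of $U$ given $w$ and the responses is invariant under orthogonal maps of $\mathcal C$ that fix $w$. These maps act transitively on the bases with a given $U^{\mathrm T}w$. Hence only the laws of $U^{\mathrm T}w$ need to be compared.

Put $s=p-1$, and label the columns $x_s,x_{s-1},\ldots,x_1$ in the order in which they are orthogonalized. Let $w_k$ be the residual of $w$ on $x_s,\ldots,x_{k+1}$, and put $y_k=\|w_k\|^{-2}$. For $k\ge2$, let $t_k$ be the cotangent of the angle between $w_k$ and the corresponding residual of $x_k$. Then

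$$y_{k-1}=y_k(1+t_k^2).$$

The $t_k$ and a final sign are spherical coordinates of $U^{\mathrm T}w/\|w\|$. In the ideal model they are independent, the sign is fair, and $t_k$ has density

$$C_k(1+t^2)^{-k/2},\qquad \log C_k=\tfrac12\log(k/2\pi)+O(1/k).$$

In the actual model, given $\eta$ and $w$, the columns are distributed as independent standard normal vectors conditioned on $\sum_k\eta_kx_k=w$. Put $T_k=\sum_{l\le k}\eta_l^2$. Given the earlier columns, the residual of $x_k$ is normal in $m+k$ dimensions, with mean $\eta_kw_k/T_k$ and covariance $(T_{k-1}/T_k)I$. So

$$t_k\overset{d}{=}\frac{b_k\|w_k\|+N}{\chi_{m+k-1}},\qquad b_k=\frac{\eta_k}{\sqrt{T_kT_{k-1}}},$$

with $N$ standard normal and independent of the chi variable. The final sign is that of $\eta_1$.

Since $T_s=1$ and $1/T_{k-1}=1/T_k+b_k^2$, any real $b_s,\ldots,b_2$ and a sign for $\eta_1$ determine a unit vector $\eta$. Take a fair sign and independent $b_k\sim N(0,\sigma_k^2)$, where

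$$\sigma_k^2=\frac{m-2}{k-1}\,\bar y_k,\qquad \bar y_k=\frac sk\,E\|w\|^{-2}.$$

Given $w$, the responses, and the earlier angles, $t_k$ is now distributed as $(1+\sigma_k^2/y_k)^{1/2}N/\chi_{m+k-1}$. Consequently

$$Ey_{k-1}=Ey_k+\frac{Ey_k+\sigma_k^2}{m+k-3},$$

and $Ey_k=\bar y_k$ by induction.

Conditioning on the chi variable shows that the conditional differential entropy of $t_k$ is at least $\frac12\log\{2\pi e(1+\sigma_k^2/y_k)/(m+k-1)\}$. Thus

$$\mathcal K\le\sum_{k=2}^sE\left[\frac12\log\frac{m+k-1}{2\pi e}+\frac12\log\frac{y_k}{y_k+\sigma_k^2}-\log C_k+\frac k2\log\frac{y_{k-1}}{y_k}\right].\tag{A.6}$$

The function $\log\{y/(y+\sigma^2)\}$ is concave, and

$$\sum_{k=2}^sk\log\frac{y_{k-1}}{y_k}=2\log y_1+\sum_{k=2}^{s-1}\log y_k-s\log y_s.$$

By Jensen's inequality we may replace every $y_k$ in (A.6) by $\bar y_k$, at a cost of at most $(s/2)\log(E\|w\|^{-2}E\|w\|^2)$. The $k$th summand then becomes

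$$\frac12\log\frac{(m+k-1)(k-1)}{2\pi e\,(m+k-3)}-\log C_k+\frac k2\log\frac k{k-1}=O(1/k).$$

It remains to bound the cost. The variable $W=\|w\|^2$ has mean $n-1$ and fourth central moment $O(n^2)$, and it stochastically dominates $c\chi^2(n-1)$. By the Cauchy–Schwarz inequality,

$$EW\,EW^{-1}-1=E\frac{(W-EW)^2}{W\,EW}=O(1/n).$$

So the cost is $O(1)$, and $\mathcal K=O(\log n)$. ∎

**Lemma A.4.** *Let $\Omega$ and $\Lambda$ be positive definite, with $T\Omega T^{\mathrm T}\preceq\varepsilon\Lambda$. Let $W$ have law $\pi$, and let $N\sim N(0,\Lambda)$ be independent of $W$. Then*

$$\mathrm{KL}\{\mathrm{law}(TW+N)\,\|\,N(0,T\Omega T^{\mathrm T}+\Lambda)\}\le\varepsilon\,\mathrm{KL}\{\pi\,\|\,N(0,\Omega)\}.$$

**Proof of Lemma A.4.** This is a standard contraction inequality. By linear changes of variables take $\Omega=I$ and $\Lambda=I$, so that $\|T\|^2\le\varepsilon$. The output can be generated from $\sqrt\varepsilon\,W+N(0,I)$ by applying $T/\sqrt\varepsilon$ and adding independent normal noise.

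After rescaling, the first step is an Ornstein–Uhlenbeck transition with squared correlation $\varepsilon/(1+\varepsilon)$. By the logarithmic Sobolev inequality (Gross (1975)), it contracts relative entropy with respect to $N(0,I)$ by that factor. The second step cannot increase relative entropy. ∎

**Proof of Proposition 1.** Given $z$ and the responses, the law of $r$ is invariant under orthogonal maps of $\mathcal C$ that fix $z$. On an enlarged probability space we can therefore write $r=(\tilde g+bz)/\|\tilde g+bz\|$. Here $\tilde g$ is standard normal in $\mathcal C$ and independent of $z$ and the responses, and the random scalar $b$ is chosen to match $r^{\mathrm T}z$.

Under $\mathcal N$ we have $r^{\mathrm T}z=0$, so $b\|z\|=O_P(1)$. Adding $bz$ changes the slice sums of $\tilde g$ by $O_P(\sqrt n)$, and its slice sums of squares by $O_P(1)$. Hence $Q_1=O_P(1)$ and

$$(\Delta_h)\xrightarrow{D}N(0,I-qq^{\mathrm T}),\qquad q=(\sqrt{p_1},\ldots,\sqrt{p_H})^{\mathrm T}.\tag{A.7}$$

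Under (2.2), (A.3) gives

$$b=\delta\{\omega/(1-\omega\delta^2)\}^{1/2}\{1+o_P(1)\}+O_P(n^{-1/2}).$$

Within slice $h$, the sums of $z_j$ and of $z_j\tilde g_j$ are $O_P(\sqrt n)$, and the sum of $z_j^2$ is $n_hv_h+O_P(\sqrt n)$.

If $t<\infty$, then $\sqrt n\,b^2\to t\omega$. The limit (A.7) is shifted by $t\omega(p_h/2)^{1/2}(v_h-1)$ in coordinate $h$, and $Q_1$ has the same limit as when $b=0$. The two limits are independent because $\tilde g_j$ and $\tilde g_l^2$ are uncorrelated.

If $t=\infty$, then $\sqrt n\,b^2\to\infty$ and

$$\Delta_h=\sqrt{n_h/2}\,\frac{b^2}{1+b^2}\{v_h-1+o_P(1)\}.\tag{A.8}$$

So $Q_2\to\infty$. ∎

**Proof of Theorem 1.** By monotonicity in $\rho$, we may assume $0<t<\infty$. For $\alpha'<\alpha$, reject when

$$V^{-1/2}\sum_h\sqrt{p_h}\,(v_h-1)\Delta_h>z_{\alpha'}.$$

By (A.7), this test has level $\alpha$ for large $n$. Along any sequence in $\mathcal P(\rho_n)$, pass to a subsequence on which $\sqrt n\,\delta^2$ converges in $[t,\infty]$. The shifted limit and (A.8) give limiting power at least $\Phi(t\omega\sqrt{V/2}-z_{\alpha'})$. Now let $\alpha'\uparrow\alpha$.

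For the converse, let $Y$ take one value in each slice, and let $\xi$ be normal within slices. By the Hunt–Stein theorem for rescalings of $X_p$, we need only consider tests based on $r$ and the responses. As the null, take normal $\mathbf X$ independent of $Y$, so that $r$ is uniform on the sphere of $\mathcal C$. As the alternative, take $\delta$ uniform on $[\rho_n,\rho_n(1+n^{-1/8})]$.

Put $\omega_n=m/n$, and let $r^*$ be the direction of $g+\delta\sqrt{\omega_n}\,z$. Given $z$ and the responses, both $r$ and $r^*$ have laws invariant under orthogonal maps fixing $z$. It is therefore enough to compare their cosines with $z$.

Fix $(z,g,S_0)$ and regard the two cosines as functions of $\delta$. By (A.3) for $r$, and directly for $r^*$, each equals $\delta\sqrt{\omega_n}+O_P(n^{-1/2})$ and has derivative $\sqrt\omega+o_P(1)$, uniformly on the interval. The interval has length of order $n^{-3/8}$. Both cosines are thus within $o_P(1)$ in total variation of the same uniform law, and we may replace $r$ by $r^*$.

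Given $\delta$ and the responses, $r^*$ is the direction of a $N\{0,I+\varepsilon_\delta(D-I)\}$ vector, where $\varepsilon_\delta=\delta^2\omega_n/(1+\delta^2\omega_n)$. We have $\sqrt n\,\varepsilon_\delta\to t\omega$ uniformly on the interval, and $n^{-1}\mathrm{tr}(D-I)^2\to V$. Fact (G) completes the proof. ∎

**Proof of Theorem 2.** Again assume $0<t<\infty$. Steps 1–4 bound the power of every test, and Step 5 shows that the bound is attained.

*Step 1: reduction.* Restrict the null and alternative to laws in which $Y$ takes one value in each slice and the index is normal within slices. This family is dominated. The maps $\mathbf X\mapsto\mathbf b+\mathbf L\mathbf X$, with $\mathbf L$ lower triangular with positive diagonal, preserve the family, $\delta$, and the $v_h$. They form a solvable, hence amenable, group (Bondar and Milnes (1981)).

By the Hunt–Stein theorem (Lehmann and Romano (2005, Sections 6.5 and 8.5)), any test can be replaced by an invariant test with no larger size and no smaller minimum power. An invariant test is a function of the responses and the Gram–Schmidt basis $(U,r)$. It suffices to bound tests based on $\mathcal F=(Y_1,\ldots,Y_n,U)$ and $Px$.

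For the alternative take $\delta=\rho_n$, $\boldsymbol\mu=\mathbf0$, $\boldsymbol\Sigma=\mathbf I$, and $\boldsymbol\eta=(\bar\delta\eta^{\mathrm T},\pm\delta)^{\mathrm T}$. Here $\eta$ has the prior of Lemma A.3 and the sign is fair and independent. For the null, keep the same law of $(\mathbf X_{-p},Y)$ given $\eta$, and let $X_p$ be an independent standard normal variable. Each of these null laws belongs to $\mathcal N$.

The law of $\mathcal F$ is the same under the two mixtures. Under the null, $Px\sim N(0,P)$ given $\mathcal F$. Under the alternative, normal conditioning in (A.1) gives

$$Px=\pm\delta\bar\delta\,PKw+P(I+\delta^2K)^{1/2}\tilde g,\qquad K=(D-I)D_\delta^{-1},\tag{A.9}$$

with $\tilde g$ standard normal and independent of $(\mathcal F,w)$ and the sign.

*Step 2: a normal reference for the posterior.* Since $\|D_\delta-D\|=O(\delta^2)$, the spectral bounds and limits of Lemma A.2 also hold with $D_\delta$ in place of $D$. In this proof, $\lambda_1$, $\lambda_2$, and $\psi$ refer to $D_\delta$.

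For $0<\lambda<\lambda_1$, let $\Omega_\lambda$ be the inverse of the compression of $D_\delta^{-1}-\lambda I$ to $S$. The function $\lambda\,\mathrm{tr}\,\Omega_\lambda$ increases from $0$ to $\infty$, with derivative at least $cn$. Let $\hat\lambda$ be the point where it equals $m$, and put $\Omega=\Omega_{\hat\lambda}$.

If $\kappa<1$, Lemmas A.1 and A.2 give $n^{-1}\mathrm{tr}\,\Omega_\omega\to1$. Hence $\hat\lambda\to\omega$ and $\|\Omega-G_S\|=o_P(1)$. If $\kappa>1$, then $\lambda_2-\hat\lambda\ge c$. In both cases all eigenvalues of $\Omega$, except possibly the largest, are bounded.

The density of $\pi_*$ with respect to $N(0,\Omega)$ is proportional to

$$h(u)=(\hat\lambda\|u\|^2/m)^{m/2}\exp\{(m-\hat\lambda\|u\|^2)/2\}\le1.$$

Under $N(0,\Omega)$, $\hat\lambda\|u\|^2$ is a weighted sum of independent $\chi^2(1)$ variables. The weights total $m$, and all but the largest are bounded. The term with the largest weight is within $\sqrt n$ of its mean with probability at least $c/\sqrt n$. The sum of the others is within $C\sqrt n$ of its mean with probability at least $1/2$.

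When both events occur, $h\ge c$. So the normalized density is at most $C\sqrt n$, and Lemma A.3 gives

$$\mathrm{KL}\{\pi\,\|\,N(0,\Omega)\}=O_P(\log n).\tag{A.10}$$

*Step 3: the case $\kappa<1$.* Apply Lemma A.4 to (A.9) with $\varepsilon=O(\delta^2)$. Since $\delta^2\log n\to0$, (A.10) and Pinsker's inequality show that the law of $Px$ given $\mathcal F$ is within $o_P(1)$ in total variation of

$$N(0,P+\delta^2B),\qquad B=P(K+\bar\delta^2K\Omega K)P.$$

In operator norm, $K=I-D^{-1}+o(1)=\gamma I-A+o(1)$. Since $G_SP=0$ and $M_S=A-AG_SA$ vanishes on $S$,

$$B=\gamma P-M_S+o_P(1).$$

By Lemma A.1 and (A.5),

$$n^{-1}\mathrm{tr}\,B^2\to\gamma^2\omega-2\gamma^2\omega+(\omega\gamma^2+\mathcal I)=\mathcal I.$$

Apply (G) conditionally on $\mathcal F$, with $\theta^2=t^2\mathcal I/2$. The limit of the log likelihood ratio does not depend on $\mathcal F$, so it also holds unconditionally. The Neyman–Pearson lemma gives the bound in (a).

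*Step 4: the case $\kappa>1$.* Write $w=w_1\psi+w_\perp$, with $w_\perp$ orthogonal to $\psi$. Under $N(0,\Omega)$ the two parts are independent, and the covariance of $w_\perp$ has bounded norm. By the chain rule and (A.10), the conditional law of $w_\perp$ given $(\mathcal F,w_1)$ has average relative entropy $O_P(\log n)$ with respect to that normal law.

Apply Lemma A.4 given $(\mathcal F,w_1)$ and the sign. With average total variation error $o_P(1)$, $Px$ is normal with mean $\pm\delta\bar\delta w_1PK\psi$ and covariance $P+O(\delta^2)$. As $\delta^2\sqrt n\to0$, the covariance may be replaced by $P$.

By Lemma A.2, $\delta^2w_1^2\to t\zeta/\omega_*$ and $\|PK\psi\|^2\to\gamma\omega_*$. Averaging over $w_1$ and the fair sign, the law of $Px$ given $\mathcal F$ is within $o_P(1)$ of

$$\tfrac12N(\nu,P)+\tfrac12N(-\nu,P),\qquad \nu=(t\zeta/\omega_*)^{1/2}PK\psi,\qquad \|\nu\|^2\to t\gamma\zeta.$$

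Under the null, the likelihood ratio of this mixture converges in law to $e^{-\theta^2/2}\cosh(\theta N)$, with $\theta^2=t\gamma\zeta$ and $N$ standard normal. The Neyman–Pearson test in the limit rejects when $|N|>z_{\alpha/2}$. This gives the bound in (b).

*Step 5: attainment.* Use the $T^{\mathrm Q}$ test if $\kappa<1$, or the $T^{\mathrm L}$ test if $\kappa>1$, at level $\alpha-\varepsilon$. Reject also when $Q_2$ exceeds the upper $\varepsilon/2$ point of $\chi^2(H-1)$. By Proposition 1, the combined test has level $\alpha$ for large $n$.

Any sequence in $\mathcal P(\rho_n)$ has a subsequence on which either $\sqrt n\,\delta^2\to\infty$, or Theorem 3 applies with a parameter at least $t$. In the first case the power tends to one. In the second, its lower limit is at least the asserted limit with $\alpha-\varepsilon$ in place of $\alpha$. Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 3.** By (A.3), $r=Pg/\|Pg\|$ and $\|Pg\|^2/m\to1$.

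(a) We have $T^{\mathrm Q}=r^{\mathrm T}M_Sr$. Put $B=(\mathrm{tr}\,M_S/m)P-M_S$, so that the test rejects for large $r^{\mathrm T}Br$. The operator $B$ has trace zero and bounded norm, and $n^{-1}\mathrm{tr}\,B^2\to\mathcal I$. By the central limit theorem for normal quadratic forms, the conditional critical value of $m\,r^{\mathrm T}Br/\sqrt n$ tends to $z_\alpha\sqrt{2\mathcal I}$.

Put $c_0=\mathrm{tr}\,M/(m+1)$, which tends to $\gamma$. By (A.5), $\mathrm{tr}\,M_S/m=c_0+O_P(1/n)$, and

$$g^{\mathrm T}Bg=g^{\mathrm T}(c_0P_0-M)g+\frac{(g^{\mathrm T}Mw)^2}{w^{\mathrm T}Mw}-c_0\frac{(g^{\mathrm T}P_0w)^2}{w^{\mathrm T}P_0w}+O_P(1).$$

The operator $c_0P_0-M$ is independent of $g$ and has trace zero. So the first term, divided by $\sqrt n$, tends in law to $N(0,2\mathcal I)$.

By (A.2), $g^{\mathrm T}Mw=-\delta\,\mathrm{tr}\,M+O_P(\sqrt n)$, and likewise for $P_0$. The next two terms, divided by $\sqrt n$, therefore tend to

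$$t\left\{\frac{\omega\gamma}{1-\kappa}-\omega\gamma\right\}=t\mathcal I.$$

The power tends to $\Phi(t\sqrt{\mathcal I/2}-z_\alpha)$, as claimed.

(b) For $\lambda$ in a small fixed interval $J$ around $\omega$, define $M_\lambda$ as $M$, with $D^{-1}-\lambda I$ in place of $A$. By Lemma A.1, $M_\lambda$ and its derivative $\dot M_\lambda$ are bounded on $J$.

By Lemma A.2, $\lambda_1\to\omega$, so $\psi\notin S_0$. The vector $(D^{-1}-\lambda_1I)\psi$ is orthogonal to $S$. It therefore equals $PD^{-1}\psi$ and is proportional to $M_{\lambda_1}w$. Thus

$$\|Pg\|\,T^{\mathrm L}=\frac{|\bar\delta\,g^{\mathrm T}M_{\lambda_1}z-\delta\,g^{\mathrm T}M_{\lambda_1}g|}{\|M_{\lambda_1}w\|}.\tag{A.11}$$

Although $\lambda_1$ depends on $g$, the Cauchy–Schwarz inequality gives, for all $\lambda\in J$ at once,

$$|g^{\mathrm T}(M_\lambda-M)z|^2\le|\lambda-\omega|\int_J(g^{\mathrm T}\dot M_lz)^2\,dl=|\lambda-\omega|\,O_P(n).\tag{A.12}$$

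Also $g^{\mathrm T}Mz/\|Mz\|$ is standard normal, and Lemma A.1 gives

$$g^{\mathrm T}M_{\lambda_1}g/n\to\gamma\omega_*,\qquad \|M_{\lambda_1}w\|^2/n\to\gamma\omega_*^2/\zeta,\qquad \|Mz\|^2/n\to\gamma\omega_*^2/\zeta.$$

Hence $\sqrt m\,T^{\mathrm L}$ tends in law to $|N-\sqrt{t\gamma\zeta}|$ if $t<\infty$, and diverges if $t=\infty$. Its critical value tends to $z_{\alpha/2}$. ∎

**Proof of Corollary 1.** The size is at most $\alpha/2+\alpha/3+o(1)$. Proposition 1 handles sequences with $\sqrt n\,\delta^2\to\infty$. By passing to subsequences, it remains to treat $\kappa>1$, $\delta\to0$, and $n\delta^2\to\infty$.

Fix a candidate within $\varepsilon$ of $(v_1,\ldots,v_H)$. Using it changes $D^{-1}$, and hence $\lambda_1$, by at most $C\varepsilon$. For small $\varepsilon$, (A.11) and (A.12) remain valid for the candidate, and its $M_{\lambda_1}$ is within $C\varepsilon+o_P(1)$ of $M$.

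In (A.11), the first term of the numerator and the denominator are then $O_P(\sqrt n)$. The second term of the numerator is at least $\delta n\{\gamma\omega_*-C\varepsilon-o_P(1)\}$. For small fixed $\varepsilon$, $\sqrt m\,T^{\mathrm L}$ diverges, while its critical value stays bounded. ∎
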